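\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,microtype}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\id}{id}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\setenumerate{label=(\alph*),leftmargin=7ex}

\begin{document}

\begin{center}
{\Large\textbf{Maximal Matching and Colouring with Bounded Dependence:\\Locality $\poly(\log\Delta,\log\log n)$}\par}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
\textbf{Abstract.}
In sufficiently large graphs of maximum degree $\Delta$, a classical distributed algorithm needs $\Omega(\Delta)$ rounds to find a maximal matching. We ask how much of this is forced by the finite speed of information. The natural setting is the bounded-dependence model, which admits every output distribution that respects causality and independence. Lower bounds in this model also apply to quantum algorithms.

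We show that in this model, on $n$-node graphs with unique identifiers, maximal matching has locality $\poly(\log\Delta,\log\log n)$ with no error, and $\poly(\log\Delta,\log\log\log n)$ with high probability. For suitable $\Delta$, both bounds are exponentially below the corresponding classical lower bounds. We also show that $(\Delta+1)$-colouring has locality $O(\log^2\Delta)$, with no error, no identifiers, and no dependence on $n$. We first solve each problem with signed probabilities, and then prove that a short randomised preprocessing step removes all negative weights. The results concern distributions; we do not construct quantum algorithms.
\end{quote}

\section{Introduction}

How far must information travel in order to break symmetry in a graph of maximum degree $\Delta$? Hirvonen and Suomela~\cite{hs} gave the first linear-in-$\Delta$ lower bound for a classical problem: in an anonymous graph with $k$ edge colours, no deterministic algorithm finds a maximal matching faster than the greedy one, which takes $k-1$ rounds. We now know that identifiers and randomness do not remove the barrier. In the LOCAL model, maximal matching requires
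\begin{equation}\label{eq:lb}
\Omega\Bigl(\min\Bigl\{\Delta,\frac{\log n}{\log\log n}\Bigr\}\Bigr)
\qquad\text{and}\qquad
\Omega\Bigl(\min\Bigl\{\Delta,\frac{\log\log n}{\log\log\log n}\Bigr\}\Bigr)
\end{equation}
rounds, for deterministic and randomised algorithms respectively~\cite{bbhors}.

Hirvonen and Suomela exhibit two inputs that agree near a node and still force different outputs there. This suggests that the barrier is a matter of \emph{causality}: a signal has to cross a long distance, whatever the physical nature of the network. If this were the reason behind \eqref{eq:lb}, the same bounds would hold for quantum networks.

We show that \eqref{eq:lb} does not follow from causality, even together with independence of distant outputs. There are distributions over maximal matchings that have both properties at an exponentially shorter range.

\subsection{Related Work}

As functions of $\Delta$, the fastest known classical algorithms take
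\begin{itemize}[noitemsep]
\item $O(\Delta+\log^*n)$ rounds for maximal matching \cite{pr},
\item $O(\sqrt{\Delta\log\Delta}+\log^*n)$ rounds for $(\Delta+1)$-colouring \cite{fhk,mt}.
\end{itemize}
The dependence on $\Delta$ can be made polylogarithmic if we pay $\poly(\log n)$ deterministically or $\poly(\log\log n)$ with randomness \cite{fischer,beps,gk}. For matchings, \eqref{eq:lb} shows that a cost of this kind is unavoidable.

Causality as a model of computation goes back to Gavoille et al.~\cite{gkm}. Akbari et al.~\cite{akbari} studied the bounded-dependence model, which adds independence, and showed that the $\log^*n$ terms disappear in it. Their starting point was the finitely dependent colouring of Holroyd and Liggett~\cite{hl}.

Recently, Flin et al.~\cite{fls} removed the $\log^*n$ terms with actual quantum algorithms. Their method does not improve the dependence on $\Delta$, and they ask whether quantum algorithms can find a maximal matching in $o(\Delta)$ rounds, or a $(\Delta+1)$-colouring in $o(\sqrt\Delta)$ rounds. The known lower bound for the first question is $\Omega(\log\Delta/\log\log\Delta)$, and it is proved by causality \cite{kmw,lp}. A quantum advantage of $O(1)$ against $\Omega(\Delta)$ is known for a problem designed for this purpose~\cite{ghz}.

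\subsection{Matching with Bounded Dependence}

A \emph{bounded-dependent distribution with locality $T$} assigns a random output to each input graph, subject to two conditions. First, the joint law of the outputs on a set of nodes depends only on the input within distance $T$ of the set. Second, sets at distance more than $2T$ have independent outputs. See Section~\ref{sec:prelim} for the formal definition. Any $T$-round classical or quantum algorithm without shared randomness or prior entanglement produces such a distribution.

\begin{theorem}\label{thm:mm}
Consider graphs with at most $n$ nodes, maximum degree at most $\Delta$, and unique identifiers from $\{1,\dots,\poly(n)\}$.
\begin{enumerate}[noitemsep]
\item There is a bounded-dependent distribution with locality $O\bigl(\log^4\Delta\cdot(\log\Delta+\log\log n)^2\bigr)$ whose output is always a maximal matching.
\item For each constant $c$, there is a bounded-dependent distribution with locality $O\bigl(\log^4\Delta\cdot(\log\Delta+\log\log\log n)^2\bigr)$ whose output is always a matching, and is maximal with probability at least $1-n^{-c}$.
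\end{enumerate}
\end{theorem}

A comparison with \eqref{eq:lb} gives an exponential separation.

\begin{corollary}
Let $\Delta=\lceil\log\log n/\log\log\log n\rceil$. Finding a maximal matching with high probability takes $\Omega(\Delta)$ rounds in the randomised LOCAL model, but has locality $O(\log^6\Delta)$ in the bounded-dependence model. For $\Delta=\lceil\log n/\log\log n\rceil$, the same gap separates deterministic algorithms from error-free bounded-dependent distributions.
\end{corollary}

Hence a proof of \eqref{eq:lb} for quantum algorithms would have to use something beyond causality and independence.

\subsection{Colourings}

In the case of vertex colouring, the dependence on $n$ can be removed entirely.

\begin{theorem}\label{thm:col}
In graphs of maximum degree at most $\Delta$, there is a bounded-dependent distribution with locality $O(\log^2\Delta)$ whose output is always a proper $(\Delta+1)$-colouring. It uses neither identifiers nor knowledge of $n$. The same holds if each node $v$ must use a colour from its own list of $\deg(v)+1$ integers.
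\end{theorem}

To our knowledge, the best earlier bound independent of $n$ was $\tilde O(\sqrt\Delta)$, obtained by combining \cite{akbari} with \cite{fhk,mt}. The marginals in Theorem~\ref{thm:col} are locally determined, so they also define a process on any infinite graph of maximum degree $\Delta$. Thus every such graph has an automorphism-invariant, $O(\log^2\Delta)$-dependent colouring with $\Delta+1$ colours.

\subsection{Future Work}

Theorem~\ref{thm:mm} leaves room for an $\Omega(\Delta)$ lower bound by causality in graphs that are much larger than those needed for \eqref{eq:lb}. We do not know whether maximal matching has locality $o(\Delta)$ independently of $n$. The questions of Flin et al.\ also remain open, as we do not know whether quantum algorithms can sample our distributions.

\section{Preliminaries}\label{sec:prelim}

Logarithms are to base two, $[k]=\{1,\dots,k\}$, and $2\le\Delta\le n$. We write $B(S,r)$ for the set of nodes within distance $r$ of $S$.

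\subsection{Rules}

An \emph{instance} is a finite graph $G=(V,E)$ with a local input at each node. The \emph{$T$-view} of $S\subseteq V$ is the subgraph induced by $B(S,T)$, with its inputs and with $S$ marked.

A \emph{rule} $A$ assigns to each instance $G$ of some family a finitely supported real function $A_G$ on the output labellings, with $\sum_yA_G(y)=1$. We call $A_G(y)$ the \emph{weight} of $y$; it may be negative. Marginals are defined by summation. The rule has \emph{locality $T$} if
\begin{enumerate}[noitemsep,label=(L\arabic*)]
\item every isomorphism between the $T$-views of two sets, possibly in different instances, carries the marginal on one set to the marginal on the other,
\item if $S$ and $S'$ are at distance more than $2T$, the marginal on $S\cup S'$ is the product of the marginals on $S$ and $S'$.
\end{enumerate}
A rule is \emph{positive} if it has no negative weights. A bounded-dependent distribution is precisely a positive rule.

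We say that a property \emph{always} holds if it holds for all labellings of non-zero weight. The \emph{norm} of $A$ on $G$ is $\sum_y|A_G(y)|$. Note that a rule of finite locality is the product of its values on the connected components.

A rule is \emph{hereditary} if it is invariant under isomorphisms, it is such a product, and its marginal on any $S$ equals $A_{G[S]}$. Here the nodes of the induced subgraph $G[S]$ keep their inputs. A hereditary rule has locality $1$.

\subsection{Composition}

We can run a rule $A'$ after a rule $A$ by adding the output $y$ of $A$ to the input. The output $z$ then has weight $\sum_yA_G(y)A'_{(G,y)}(z)$.

\begin{lemma}\label{lem:comp}
If $A$ and $A'$ have localities $T$ and $T'$, their composition has locality $T+T'$. Its norm on $G$ is at most the norm of $A$ times the largest norm of $A'$ on an instance $(G,y)$ with $A_G(y)\ne0$.
\end{lemma}
\begin{proof}
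The marginal of $A'_{(G,y)}$ on $S$ is determined by the $T'$-view of $S$, including the restriction of $y$ to $B(S,T')$. Hence (L1) follows from (L1) for $A$ on $B(S,T')$. If $S$ and $S'$ are at distance more than $2(T+T')$, the marginal of $A'_{(G,y)}$ on $S\cup S'$ is a product of two such terms, and (L2) for $A$ applies to $B(S,T')$ and $B(S',T')$. The norm bound is the triangle inequality.
\end{proof}

We will also run rules in \emph{virtual graphs}. Assume that each virtual node is stored, with its input and adjacencies, at a real node, and that adjacent virtual nodes are stored within distance $\ell$ of each other. By the definitions, locality $T$ in the virtual graph gives locality $\ell T$ in the real graph. In summary, rules can be used as subroutines in the same way as LOCAL algorithms.

\subsection{Classical Subroutines}

We use the following deterministic LOCAL algorithms.
\begin{enumerate}[label=(P\arabic*)]
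\item Given identifiers, we can find a proper $O(\Delta^2)$-colouring in $O(\log^*n)$ rounds \cite{linial}, and a maximal matching in $O(\Delta+\log^*n)$ rounds \cite{pr}.
\item Fix $\gamma>0$. Given a proper $\chi$-colouring of a loopless multigraph of maximum degree at most $d$, we can find in $O(\log^*\chi)$ rounds a partition of the nodes into $O(1)$ classes such that each node has at most $\gamma d$ edges to its own class \cite{kuhn,ks}.
\item Let $R\ge\log^*n$. In a graph of maximum degree $3$ with identifiers, we can find in $O(R^2)$ rounds a set of \emph{centres} at pairwise distance more than $2R$, such that each node is within distance $O(R^2)$ of a centre. This is the ruling set algorithm of \cite{aglp}, applied to a $2^{O(R)}$-colouring of the $2R$th power of the graph.
\end{enumerate}

\section{Removing Negative Weights}\label{sec:pos}

\subsection{Overview of the Proofs}

Both theorems are proved in two steps. First we construct a rule that solves the problem, has small locality, and has norm $2^{O(|V|)}$. This rule uses negative weights.

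Then we run an ordinary randomised algorithm for a short time, and apply the rule only to what remains unsolved. Now a final solution can arise in many ways. Each part of it that was produced by the rule could have been produced, with a much larger weight, by the randomised algorithm. Lemma~\ref{lem:pos} turns this into an exact statement: no solution has a negative total weight.

Section~\ref{sec:col} carries out the plan for colourings, and Section~\ref{sec:mm} for matchings. Signed probabilities are a familiar way to represent non-signalling correlations \cite{ab}.

\subsection{Histories and Repairs}

Fix a graph of maximum degree at most $\Delta$. Let $D=(\Delta+1)^{16}$, so that $|B(v,16)|\le D$ for each $v$, and let $\xi=1/(8D^3)$.

A \emph{history} $\omega$ assigns a \emph{record} $\omega_v$ from a finite set to each node $v$. We are given a weight $W(\omega)$, a set $I\subseteq V$, and a real function $\sigma$ on the subsets of $I$. A history is \emph{possible} if $W(\omega)>0$. We assume the following.
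\begin{enumerate}[label=(H\arabic*)]
\item We have $W=\prod_vW_v$, where $W_v\ge0$ depends only on the records in $B(v,4)$.
\item The record of $v\in I$ determines whether $v$ is \emph{late}. Let $N(\omega)\subseteq I$ be the set of late nodes.
\item For each $v\in I$ there is a \emph{repair} $\varphi_v$. It maps each possible history $\omega$ in which $v$ is late to a possible history with late set $N(\omega)\setminus\{v\}$. It reads and changes only the records in $B(v,4)$. There is a number $p_v$ such that for each possible $\omega'$,
\[
\sum_{\omega\colon\varphi_v(\omega)=\omega'}W(\omega)\le p_vW(\omega').
\]
\item We have $\sigma(\emptyset)=1$, and $\sigma(N\cup N')=\sigma(N)\sigma(N')$ if $N$ and $N'$ are at distance more than $4$. Moreover, $|\sigma(N)|\prod_{v\in N}p_v\le\xi^{|N|}$.
\end{enumerate}

\begin{lemma}\label{lem:pos}
Let $Z=\sum_\omega W(\omega)\sigma(N(\omega))$, and let $Z_v$ be the same sum over the histories in which $v$ is not late. Then $0\le Z\le2Z_v$ for each $v$.
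\end{lemma}

The proof follows the pattern of Dobrushin's induction for polymer models, which also underlies the Lov\'asz local lemma; see \cite{ss}.

\begin{proof}
Let $U\subseteq V$. A non-negative function $g$ on possible histories is \emph{$U$-admissible} if it is determined by the records at distance more than $4$ from $V\setminus U$. It is then also admissible for any superset of $U$. Define
\[
Z(U,g)=\sum_{\omega\colon N(\omega)\cap U=\emptyset}W(\omega)g(\omega)\sigma(N(\omega)).
\]
We prove by induction on $|V\setminus U|$ that, for all $U$-admissible $g$ and all $v\notin U$,
\begin{equation}\label{eq:ind}
Z(U,g)\ge0\qquad\text{and}\qquad\bigl|Z(U,g)-Z(U\cup\{v\},g)\bigr|\le\frac{Z(U\cup\{v\},g)}{2D}.
\end{equation}
The lemma follows by choosing $U=\emptyset$ and $g=1$. The case $U=V$ is clear, and otherwise it is enough to prove the second inequality.

Call two nodes \emph{linked} if they are within distance $16$. The difference in \eqref{eq:ind} is a sum over histories in which $v$ is late. Group them by the linked component $N\subseteq V\setminus U$ of $v$ in the late set. Let $\varphi_N$ repair the nodes of $N$ in a fixed order, and define
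\[
U_N=U\cup B(N,16),\qquad h_N(\omega')=\sum_{\omega\colon\varphi_N(\omega)=\omega'}\frac{W(\omega)}{W(\omega')}.
\]
The following properties hold.
\begin{enumerate}[noitemsep]
\item A possible history $\omega$ with $N\subseteq N(\omega)$ is in the group of $N$ iff $\varphi_N(\omega)$ has no late node in $U_N$.
\item We have $g(\omega)=g(\varphi_N(\omega))$, as $\varphi_N$ changes only $B(N,4)$.
\item We have $0\le h_N\le p_N$, where $p_N=\prod_{u\in N}p_u$.
\item By (H1), $h_N$ is determined by the records in $B(N,12)$. Hence both $gh_N$ and $g(p_N-h_N)$ are $U_N$-admissible.
\end{enumerate}
By (a), (b), and (H4), the group of $N$ contributes $\sigma(N)Z(U_N,gh_N)$. By (c), (d), and induction,
\[
0\le Z(U_N,gh_N)\le p_NZ(U_N,g)\le p_N\Bigl(1-\frac1{2D}\Bigr)^{-D|N|}Z(U\cup\{v\},g)\le p_N2^{|N|}Z(U\cup\{v\},g).
\]
The third step adds the nodes of $B(N,16)$ one at a time. There are at most $D^{2j}$ choices of $N$ with $j$ nodes, since $N$ can be traversed by a walk of length at most $2j$. The claim follows from $\sum_{j\ge1}(2\xi D^2)^j\le1/(2D)$.
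\end{proof}

\section{Colouring}\label{sec:col}

In the two lemmas of this section, the input of each node is a list of colours.

\subsection{A Signed Colouring}

To remove a monochromatic edge, at least one endpoint has to change its colour. We give weight $+1$ to changing either endpoint alone, and weight $-1$ to changing both. Then each endpoint changes with total weight zero, so the edge is invisible from either side. These are the signs of the subdivided edge in the topological theory of wait-free computation~\cite{hsh}. The analysis is a witness count in the spirit of Moser and Tardos~\cite{mtl}.

\begin{lemma}\label{lem:scol}
If all lists have at least $45\Delta$ colours, there is a hereditary rule of norm at most $6^{|V|}$ that always outputs a proper list colouring.
\end{lemma}
\begin{proof}
Give each edge an independent Poisson clock. Give each node an infinite table of independent, uniformly random colours from its list. A node starts with its first entry, and it \emph{moves} by taking the next one. An \emph{event} occurs when the clock of a monochromatic edge $\{u,v\}$ rings. The execution then branches in three ways: only $u$ moves, only $v$ moves, or both move. The signs of the branches are $+1$, $+1$, and $-1$.

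Let $A^t_G(y)$ be the expected signed number of executions that have colouring $y$ at time $t$. This is a rule, and it is a product over components. Consider its marginal on a set $S$, with the clocks fixed. If $u\in S$ and $v\notin S$, the two branches in which $u$ moves cancel, so a ring of $\{u,v\}$ does not change the marginal. Hence the marginal evolves as in $G[S]$, and $A^t$ is hereditary.

It remains to let $t\to\infty$. Fix the clocks, each of which rings infinitely often. A \emph{log} lists the rings at which the first $j$ events of an execution occur, and the branches taken.

A log requires $j$ specified pairs of table entries to be equal. Each event discards one of its two entries for good, so the pairs form a forest. Hence a given log occurs with probability at most $(45\Delta)^{-j}$.

To count the logs that can occur, number the entries in the order in which they are taken, breaking ties in a fixed way. There are at most $|V|+2j$ of them. Encode an event by the newer of its two entries and the edge involved. Suppose that the pair $(x,e)$ is in this code. As long as $x$ is the newer entry on $e$, neither colour on $e$ changes. The event therefore occurs at the first ring of $e$ in this period, and it ends the period. Thus the set of pairs and the sequence of branches determine the log. The expected number of logs that occur is at most
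\[
\sum_{j\ge0}\binom{(|V|+2j)\Delta}{j}\frac{3^j}{(45\Delta)^j}\le e^{|V|}\sum_{j\ge0}\Bigl(\frac{3e^2}{45}\Bigr)^j\le2e^{|V|},
\]
where we used $\binom aj\le\Delta^je^{a/\Delta}$.

In particular, the tree of executions is almost surely finite, and its leaves are proper colourings. By dominated convergence, $A^t$ tends to a hereditary rule of norm at most $2e^{|V|}\le6^{|V|}$ on any non-empty graph.
\end{proof}

\subsection{A Positive Colouring}

\begin{lemma}\label{lem:pcol}
If all lists have at least $50\Delta$ colours, there is a positive rule with locality $O(\log\Delta)$ that always outputs a proper list colouring.
\end{lemma}
\begin{proof}
Keep the $q=50\Delta$ smallest colours of each list. For $\rho$ rounds, each uncoloured node is idle with probability $1/2$, and otherwise \emph{tries} a uniformly random colour of its list. A try is \emph{blocked} if a neighbour already holds that colour or tries it in the same round. If it is not blocked, the node takes the colour. Afterwards, the uncoloured nodes delete the colours of their neighbours from their lists and apply Lemma~\ref{lem:scol}. The locality is $\rho+O(1)$, and the output is always proper.

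Fix a proper list colouring $y$. The record of a node consists of its choices and the round in which it takes a colour, if any. A node is late if it takes none, and $I=V$. Let $W(\omega)$ be the probability of $\omega$ if all colours taken agree with $y$, and zero otherwise. Let $\sigma(N)$ be the weight that Lemma~\ref{lem:scol} gives to $y|_N$ when exactly $N$ is uncoloured. Then the weight of $y$ is $Z$. Properties (H1) and (H2) hold, $\sigma$ factorises as in (H4), and $|\sigma(N)|\le6^{|N|}$.

To repair $v$, let it try and take $y_v$ in round $1$, and erase its later choices. Cancel all tries of $y_v$ by its neighbours in round $1$; a node whose try is cancelled is idle in that round. Finally, cancel every try that was blocked before and is no longer blocked. An unblocked try blocks no other try, so there is no further effect. The result is a possible history in which all other nodes are coloured at the same times as before. Each cancellation multiplies the weight by $q$.

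We now sum over the preimages of a history $\omega'$, round by round. Consider a round other than the first. If $v$ tried a colour $a$, only tries of $a$ by its neighbours were cancelled. If there were none, then $a$ is one of at most $\Delta$ colours that its neighbours hold or try in $\omega'$. Relative to $W(\omega')$, this round contributes a factor of at most
\[
\frac12+\frac1{2q}\Bigl(q\bigl((1+1/q)^\Delta-1\bigr)+\Delta\Bigr)\le\frac34.
\]
In round $1$ we may have cancelled tries of the old colour of $v$ at its neighbours, tries of $y_v$ at its neighbours, and tries of $y_v$ adjacent to the latter. These contribute at most $(1+1/q)^\Delta\bigl(1+(1+1/q)^\Delta/q\bigr)^\Delta\le2$. The probabilities of the old choices of $v$ sum to at most $1$, and its new choice has probability $1/(2q)$.

Hence (H3) holds with $p_v=4q(3/4)^{\rho-1}$. For a suitable $\rho=O(\log\Delta)$ we have $6p_v\le\xi$, and Lemma~\ref{lem:pos} gives $Z\ge0$.
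\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:col}]
We use a standard degree reduction; cf.~\cite{fhk}. First find a $50\Delta$-colouring by Lemma~\ref{lem:pcol}. Assume that the uncoloured subgraph has maximum degree at most $d$. Apply (P2) to it with $\gamma=1/100$, and process the classes in turn.

In the current class, consider the nodes that have more than $d/2$ uncoloured neighbours. They have more than $d/2$ available colours, and they induce a subgraph of maximum degree at most $\lfloor d/100\rfloor$. If $d\ge200$, we can colour all of them by Lemma~\ref{lem:pcol}. After the last class, the uncoloured subgraph has maximum degree at most $d/2$.

After $O(\log\Delta)$ phases of locality $O(\log\Delta)$ we have $d<200$. Now (P2) with $\gamma=1/200$ gives $O(1)$ independent classes, which we colour greedily.
\end{proof}

\section{Maximal Matching}\label{sec:mm}

\subsection{Overview of the Proof}

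Our main task is a signed rule for load balancing. In Section~\ref{ssec:greedy} we study a greedy algorithm in which each participant has a real-valued starting time. In Section~\ref{ssec:degree} we eliminate the starting times by taking a Brouwer degree. The result is a hereditary rule that serves at least half of the participants. As it is hereditary, \emph{it can be repeated any number of times with no increase in locality}. This is where we gain over classical algorithms.

Sections \ref{ssec:orient} and \ref{ssec:smm} reduce maximal matching to load balancing, and Section~\ref{ssec:pmm} removes the negative weights.

\subsection{Greedy with Starting Times}\label{ssec:greedy}

Let $k\ge16$. An \emph{assignment instance} consists of a set $S$ of $m$ \emph{pickers} and a set of \emph{targets}. Each picker has an ordered list of $k$ distinct targets, and each target is on at most $2k$ lists. Pickers and targets have identifiers in $[\nu]$, where $\nu\ge2$. The input of a picker is its identifier and its list. Two pickers are adjacent if they share a target.

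For $v\in S$ and $j\in[k]$, define the \emph{offset} $o(v,j)=\nu^{k\id(v)+j}$. Let $t\in\R^S$. At time $t_v+o(v,j)$, picker $v$ makes a \emph{request} to its $j$th target. The \emph{gap} of a request is its distance in time from the nearest other request to the same target, truncated at $1$. A request is \emph{tight} if its gap is less than $1$.

Each picker has a budget of $13$, and each target has a capacity of $209$. We process the requests in order of time. Request $(v,j)$ receives the amount
\[
a_{v,j}(t)=\min\{\text{gap},\ \text{remaining budget},\ \text{remaining capacity}\},
\]
which is subtracted from both the budget and the capacity. We write $a^S_{v,j}$ if $S$ needs to be specified. Let $\beta$ exceed all offsets by at least $1$. We record four facts.
\begin{enumerate}[label=(F\arabic*)]
\item The amounts are well defined and continuous. Indeed, simultaneous requests to one target receive nothing, and other simultaneous requests share neither a picker nor a target. Adding a constant to all coordinates of $t$ does not change the amounts.
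\item Let $U\subseteq S$. If $t_w\ge t_u+\beta$ for all $u\in U$ and $w\in S\setminus U$, then $a^S_{u,j}(t)=a^U_{u,j}(t|_U)$ for $u\in U$.
\item The amounts of a picker depend only on its connected component.
\item The space $\R^S$ is covered by at most $(10k)^{km}$ closed polyhedra on which all amounts are affine. To see this, fix the order of the requests at each target, in at most $(2k)^{km}$ ways. Then fix for each request which of five terms attains the minimum: the constant $1$, the distances to the previous and the next request, the budget, and the capacity.
\end{enumerate}

\begin{lemma}\label{lem:half}
For any $t$, at most $m/2$ pickers $v$ have $a_{v,j}(t)<1$ for all $j$.
\end{lemma}
\begin{proof}
Whenever two consecutive requests to a target are less than $1$ apart, join their pickers by a link. We claim that the links form a forest. Suppose that there is a cycle, possibly of length two, and add up the time differences around it. The sum has absolute value less than $m\le\nu$. The starting times cancel, leaving $\sum_v(o(v,j_v)-o(v,j'_v))$, where $j_v$ and $j'_v$ index the requests of $v$ in its two links. The links of one target form paths, so $j_v\ne j'_v$ for some $v$. Hence we have a non-empty signed sum of distinct positive powers of $\nu$. This is a non-zero multiple of $\nu$, a contradiction. Thus there are at most $2m$ tight requests.

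Now consider the pickers whose amounts are all less than $1$. There are two cases.
\begin{enumerate}
\item The budget of the picker never drops below $1$. Then each of its $k$ requests is tight, or goes to a target that has already given more than $208$. There are at most $13m/208=m/16$ such targets, with at most $km/8$ requests. Hence there are at most $2m/k+m/8\le m/4$ such pickers.
\item The budget drops below $1$. Then the picker has received at least $12$ positive amounts while its budget was at least $1$. Each of these requests was tight or exhausted its target. At most $13m/209\le m$ targets are exhausted, each of them once. Hence there are at most $3m/12=m/4$ such pickers.\qedhere
\end{enumerate}
\end{proof}

\subsection{From Starting Times to Weights}\label{ssec:degree}

Give each identifier a threshold $\theta_v\in(1/3,2/3)$, and let
\[
\delta_v(t)=\min_j|a_{v,j}(t)-\theta_v|\in[0,1).
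\]
The \emph{label} $\lambda_v(t)$ is the least $j$ with $a_{v,j}(t)>\theta_v$, or $\bot$ if there is none. It is locally constant where $\delta_v>0$. We choose the thresholds so that
\begin{equation}\label{eq:gen}
\text{for each non-empty instance $U$ and each $t\in\R^U$, some $u\in U$ has $\delta^U_u(t)>0$.}
\end{equation}
Almost every choice will do. For fixed indices $j_u$, the image of $t\mapsto(a_{u,j_u}(t))_{u\in U}$ has dimension less than $|U|$ by (F1) and (F4), and there are finitely many instances.

We recall the standard properties of the Brouwer degree~\cite{deimling}. Let $F\colon\R^m\to\R^m$ be continuous, and let $\Omega$ be an open set in which the zeros of $F$ form a compact set. Then the integer $\deg(F,\Omega)$ is defined. It depends only on $F$ near these zeros, it is additive over disjoint open sets, and it is multiplicative over Cartesian products. It is invariant under homotopies whose zeros in $\Omega\times[0,1]$ form a compact set. A single non-degenerate zero has degree equal to the sign of the Jacobian determinant.

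For a labelling $y\colon S\to[k]\cup\{\bot\}$, define
\[
F_v(t)=1+t_v\delta_v(t),\qquad
\Omega_y=\{t:\delta_v(t)>0\text{ and }\lambda_v(t)=y_v\text{ for all }v\},\qquad
A_S(y)=\deg(F,\Omega_y).
\]

\begin{lemma}\label{lem:degree}
The weights $A_S(y)$ are well defined and form a hereditary rule of norm $2^{O(k^2m)}$. It always holds that at most $m/2$ pickers output $\bot$, and that each target is chosen by at most $627$ pickers.
\end{lemma}
\begin{proof}
\emph{Compactness.} Fix $v\in S$. Besides $F$, we will use the maps obtained by replacing the single coordinate $F_v$ with
\begin{equation}\label{eq:hom}
1+t_v\bigl((1-s)\delta_v(t)+s\bigr),\quad s\in[0,1],\qquad\text{or}\qquad t_v-b,\quad b\in[-1,\beta].
\end{equation}
Together they form a homotopy from $F_v$ to $t_v-\beta$. We claim that the zeros of all these maps are uniformly bounded.

They are bounded from above by $\beta$. Suppose that $\min_ut_u\to-\infty$ along a sequence of zeros. Pass to a subsequence on which each $t_u-\min_wt_w$ converges in $[0,\infty]$. Let $U\ne\emptyset$ consist of the coordinates with a finite limit, and let $t^*\in\R^U$ be the limit. For $u\in U$ we have $t_u\to-\infty$, so the equation of $u$ forces $\delta_u\to0$. By (F1) and (F2), $\delta^U_u(t^*)=0$ for all $u\in U$, which contradicts \eqref{eq:gen}.

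Thus the zero sets are compact. If $F_u(t)=0$ then $\delta_u(t)>0$, so $\lambda_u$ is locally constant on them for each unmodified coordinate $u$. Prescribing the labels of such pickers therefore selects a compact subset. In particular, $A_S(y)$ is defined.

\emph{Marginals.} Let $S'=S\setminus\{v\}$, fix a labelling $y'$ of $S'$, and let
\[
\Omega'=\{t\in\R^S:\delta_u(t)>0\text{ and }\lambda_u(t)=y'_u\text{ for all }u\in S'\}.
\]
By additivity, $\sum_{y_v}A_S(y',y_v)=\deg(F,\Omega')$. By \eqref{eq:hom}, we may replace $F_v$ with $t_v-\beta$. Now all zeros lie in the open set where $t_v>\beta-1$ and $t_u<-1$ for all $u\in S'$. In this set, (F2) shows that the equations and labels of $S'$ are those of the instance $S'$ alone. Hence the map is the Cartesian product of the map of $S'$ and $t_v\mapsto t_v-\beta$, and
\[
\sum_{y_v}A_S(y',y_v)=A_{S'}(y').
\]
If $S'$ is empty, the right-hand side is $1$. By induction, the weights sum to $1$ and all marginals are as required. By (F3), $A_S$ is a product over components.

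\emph{Norm.} Surround the zeros in the sets $\Omega_y$ with disjoint bounded neighbourhoods. Replacing $F$ with $F-z$ for a small $z$ does not change the degrees in them. By (F4), $\R^S$ is covered by at most $(10k)^{km}(2k)^m$ polyhedra on which all $\delta_v$ are affine, and hence all $F_v$ are quadratic polynomials. For almost every $z$, all solutions of $F(t)=z$ are non-degenerate and avoid the boundaries of the polyhedra. By B\'ezout's theorem, each polyhedron contains at most $2^m$ of them. The total number of solutions bounds $\sum_y|A_S(y)|$.

\emph{Outputs.} If $A_S(y)\ne0$, then $y=\lambda(t)$ for some $t$. Lemma~\ref{lem:half} bounds the number of labels $\bot$. A picker that chooses a target has received more than $1/3$ from it, and $3\cdot209=627$.
\end{proof}

\begin{corollary}\label{cor:assign}
Let $L$ be a positive integer and $k=627L$. There is a hereditary rule of norm $2^{O(k^2m)}$ in which, always, at most $m/2^L$ pickers output $\bot$ and each target is chosen at most $k$ times.
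\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem:degree} $L$ times, each time to the set $Y$ of pickers that have not yet chosen a target. For any $U\subseteq S$, the marginal of $A_Y$ on $Y\cap U$ is $A_{Y\cap U}$, which depends only on the earlier outputs in $U$. By induction, the composition is hereditary. The sizes of the sets $Y$ sum to at most $2m$, which gives the norm.
\end{proof}

\subsection{Orientations}\label{ssec:orient}

In this section, multigraphs may have loops, and each half-edge has a unique identifier in $[\poly(n)]$. The idea of contracting clusters to obtain a logarithmic degree is from the work on sinkless orientations in~\cite{ghk}.

\begin{lemma}\label{lem:orient}
Let $k=627L$, $2^R\ge2k$, and $R\ge\log^*n$. There is a rule with locality $O(R^2)$ that orients the edges of any multigraph. If there are $h$ edges, its norm is $2^{O(k^2h/2^R)}$, and always all but at most $h/2^L$ nodes $v$ have outdegree at least $\lfloor\deg(v)/3\rfloor$.
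\end{lemma}
\begin{proof}
Split each node $v$ into $\lfloor\deg(v)/3\rfloor$ nodes of degree $3$ and at most two leaves. It is enough to give an outgoing edge to all but $h/2^L$ nodes of degree $3$.

Find centres by (P3), and assign each node to the nearest centre, breaking ties by the identifiers of the centres. The resulting \emph{cells} are connected, have radius $O(R^2)$, and contain the ball of radius $R$ around the centre. If a cell contains a leaf or a cycle, or if it obtains an outgoing edge to another cell, it is \emph{satisfied}: we orient it towards the leaf, the consistently oriented cycle, or the outgoing edge. If two cells are joined by several edges, we satisfy both by orienting two of these in opposite directions.

Each remaining cell is a tree of at least $2^R$ nodes of degree $3$. Hence there are at most $2h/2^R\le h$ such cells, and each has edges to at least $2k$ distinct cells. It marks $2k$ of them. If the other endpoint of a marked edge has not marked it, the cell takes it as an outgoing edge.

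The doubly marked edges form a simple graph of maximum degree at most $2k$, and we still have to satisfy its nodes of degree $2k$. Such a node becomes a picker if it has at least $k$ neighbours with smaller identifiers, and it lists $k$ of them as targets. Apply Corollary~\ref{cor:assign}. A picker that chooses a target takes the edge to it. Any other node of degree $2k$ has more than $k$ neighbours with larger identifiers. At most $k$ of them have chosen it, so it can take the edge to one that has not. No edge is taken by both endpoints.

At most $h/2^L$ pickers output $\bot$. We orient each of their cells towards its centre, which is then its only sink. All other edges are oriented by identifiers.
\end{proof}

We call the exceptional nodes in Lemma~\ref{lem:orient} \emph{unlucky}.

\subsection{A Signed Matching}\label{ssec:smm}

The next reduction uses repeated degree splitting, as in \cite{hkp}, and the path contraction of Ghaffari et al.~\cite{split}.

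\begin{lemma}\label{lem:sat}
Let $1\le r\le\Delta$. Consider a bipartite graph in which white nodes have degree at least $25r$ and black nodes have degree at most $r$. With locality $O(R^2\log^3\Delta)$ and $O(\log^2\Delta)$ calls to Lemma~\ref{lem:orient}, we can find a matching that covers each white node that is never unlucky. No call has more edges than the given graph.
\end{lemma}
\begin{proof}
Let $s=\lceil\log r\rceil$. The case $s=0$ is trivial, so let $s\ge1$, $\eta=1/(2s)$, and $i=\lceil\log_{3/2}(2s)\rceil$. Then $2^i=O(s^2)$.

We first show how to orient a multigraph almost evenly. Call Lemma~\ref{lem:orient}. Each node pairs up its outgoing edges, and replaces each pair by one edge that joins the two heads. This does not affect the degrees of other nodes. Unless the node is unlucky, its degree drops from $d$ to at most $d-2\lfloor d/6\rfloor\le(2d+5)/3$. After $i$ repetitions its degree is at most $\eta d+5$, and each edge represents a walk of length at most $2^i$. Orient each walk from one end to the other. In the original multigraph, the node now has outdegree at least $((1-\eta)d-5)/2$.

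Now let each black node pair up its edges, leaving at most one unpaired. Regard each pair as an edge between two white nodes, and orient this multigraph as above. From each pair keep the edge of the tail, and keep all unpaired edges. A black degree $d$ becomes $\lceil d/2\rceil$. A white degree $d$ remains at least $((1-\eta)d-5)/2$, unless the node is unlucky.

Repeat this $s$ times, each time with locality $O(2^iR^2)$. In the end all black degrees are at most $1$, and a white node that is never unlucky has degree at least
\[
25r\Bigl(\frac{1-\eta}2\Bigr)^s-5\ge\frac{25}4-5>1.
\]
Each white node selects one of its remaining edges, if it has any.
\end{proof}

From now on, an output is a pair $(M,X)$ such that $X\subseteq V$ and $M$ is a maximal matching of $G-X$. We say that the nodes of $X$ \emph{quit}.

\begin{lemma}\label{lem:smm}
There are an absolute constant $C\ge1$ and a number $J=O(\log^3\Delta)$ with the following property. For each positive integer $L$ there is a rule with locality
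\[
O\bigl(\log^4\Delta\cdot(\log\Delta+\log L+\log^*n)^2\bigr)
\]
and norm at most $C^{|V|}$ that always outputs such a pair, with $|X|\le J\Delta|V|/2^L$.
\end{lemma}
\begin{proof}
We delete nodes when they are matched or quit. Assume that the current graph has maximum degree at most $d\ge100$, and let $r=\lfloor d/100\rfloor\ge d/200$.

Apply (P2) to the current graph, and also to the multigraph that has an edge for each path of length two. The common refinement has $O(1)$ classes. Each node has at most $d/8$ neighbours in its own class, and at most $d^2/1600$ paths of length two to its own class.

Process the classes in turn. The white nodes are the nodes of the class whose current degree exceeds $d/2$. The black nodes are the nodes outside the class that have at most $r$ white neighbours. Let $w$ be white. A neighbour with more than $r$ white neighbours gives at least $r$ paths of length two from $w$ to its own class, so there are at most $d/8$ such neighbours. Hence $w$ has at least $d/4\ge25r$ black neighbours. Apply Lemma~\ref{lem:sat}, and let the unmatched white nodes quit.

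After the last class the maximum degree is at most $d/2$. Once $d<100$, we finish by (P1). The total locality is $O(R^2\log^4\Delta)$, and there are at most $J=O(\log^3\Delta)$ calls to Lemma~\ref{lem:orient}, each with at most $\Delta|V|$ edges. Only unlucky nodes quit, which gives the bound on $|X|$. Finally, choose the least integer $R\ge\log^*n$ with $2^R\ge k^2J\Delta$. Then the product of the norms is $2^{O(|V|)}$.
\end{proof}

\subsection{Random Proposals}

Find a proper $O(\Delta^2)$-colouring by (P1), and write the colours in binary. A \emph{pass} consists of $O(\log\Delta)$ \emph{blocks}, one for each bit position and each bit value. In a block, the nodes with that value in that position are white, and the others are black. Thus for any adjacent $u$ and $v$, there is a block in which $u$ is white and $v$ is black.

A node is \emph{free} if it has neither been matched nor quit. A block consists of $\rho$ rounds of random proposals, in the style of \cite{ii}. In each round, a free white node that has free black neighbours is idle with probability $1/2$, and otherwise proposes to a uniformly random one. All other nodes are idle. A black node that receives proposals is matched with the proposer that has the smallest identifier.

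A round is \emph{slow} for a free white node if it has free black neighbours and at most half of them get matched in the round. If a white node and one of its black neighbours stay free throughout a block, at least $\rho-\log\Delta$ rounds of the block are slow for the white node. Define $\kappa=(3/4)^{\rho-\log\Delta}$. A node \emph{survives} a pass if, at the end, it is free and has a free neighbour.

\begin{lemma}\label{lem:surv}
For any set $U$, all nodes of $U$ survive a pass with probability at most $\kappa^{|U|}$.
\end{lemma}
\begin{proof}
Consider a round at the start of which all of $U$ is free. Condition on the past and on the proposals made from outside $U$, and let $Y$ be the set of their recipients. If all of $U$ stays free, then each white node of $U$ is idle or proposes to $Y$, and $Y$ is exactly the set of black nodes that get matched. In that case $Y$ determines the number $j$ of nodes of $U$ for which the round is slow. The probability that all of them are idle or propose to $Y$ is at most $(3/4)^j$.

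Hence the indicator that all of $U$ is free, multiplied by $4/3$ for each slow round of each node of $U$, is a supermartingale. If all of $U$ survives, its final value is at least $\kappa^{-|U|}$.
\end{proof}

\subsection{A Positive Matching}\label{ssec:pmm}

We are ready to prove Theorem~\ref{thm:mm}. Choose the parameters as follows, with $\xi$ as in Section~\ref{sec:pos}.
\begin{enumerate}
\item For part (a), let $\varepsilon=0$, $\Lambda=1$, and $2^L>J\Delta n$. We can take $L=O(\log n)$, and no node quits in Lemma~\ref{lem:smm}.
\item For part (b), let $\varepsilon=n^{-c-1}/2$, $\Lambda=e^2/(\varepsilon\xi)$, and $2^L\ge J\Delta\log\Lambda$. We can take $L=O(\log\Delta+\log\log n)$.
\end{enumerate}
In both cases, Lemma~\ref{lem:smm} always gives $\Lambda^{|X|}\le2^{|V|}$. Choose $\rho=O(\log\Delta)$ so that $2C\kappa\le1/\Delta$ and $2e^2\Delta\kappa\le\xi$. Our rule has four steps.
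\begin{enumerate}[noitemsep,label=(\roman*)]
\item Each node quits independently with probability $\varepsilon$.
\item Run a pass.
\item Run another pass.
\item Apply Lemma~\ref{lem:smm} to the subgraph induced by the survivors.
\end{enumerate}
The passes take $O(\log^2\Delta)$ rounds, so the locality is as claimed. The output is always a maximal matching $M$ of $G-X$, and in part (a) we always have $X=\emptyset$.

Let $A'_H$ be the rule formed by steps (iii) and (iv), where $H$ is the graph induced by the nodes that are free after step (ii). It is a product over the components of $H$, and isolated nodes do nothing. Let $V'$ be the set of non-isolated nodes of $H$. By Lemmas \ref{lem:smm} and \ref{lem:surv},
\begin{equation}\label{eq:norm}
\sum_{(M',X')}|A'_H(M',X')|\,\Lambda^{|X'|}\le\sum_{U\subseteq V'}(2C\kappa)^{|U|}\le e^{|V'|/\Delta}.
\end{equation}

\begin{lemma}\label{lem:final}
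The rule is positive, and each node quits with probability at most $2\varepsilon$.
\end{lemma}
\begin{proof}
Fix an output $(M,X)$, with $X=\emptyset$ in part (a). The nodes that are neither covered by $M$ nor in $X$ form an independent set $Q$.

\emph{Histories.} The record of a node describes steps (i) and (ii): whether it quits, its choice in each round, and when and with whom it is matched. Let $W(\omega)$ be the probability of $\omega$ if all matched edges are in $M$ and all nodes that quit are in $X$, and zero otherwise. This is a product of the probabilities of the choices of each node and of local consistency checks, so (H1) holds.

Let $I$ consist of $X$ and one endpoint of each edge of $M$. A node of $I$ is late if it is free after step (ii). If the late set is $N$, then $H$ is induced by $Q$, $N$, and the partners of $N$ in $M$. Let $\sigma(N)$ be the weight that $A'_H$ gives to the restriction of $(M,X)$ to $H$. Then the weight of $(M,X)$ is $Z$.

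As $Q$ is independent, two late sets at distance more than $4$ meet different components of $H$. Hence $\sigma$ factorises as in (H4). For the same reason $|V'|\le2\Delta|N|$, and \eqref{eq:norm} gives
\begin{equation}\label{eq:sigma}
|\sigma(N)|\le e^{2|N|}\Lambda^{-|N\cap X|}.
\end{equation}

\emph{Repairs.} Consider a node that is free throughout the pass. It has received no proposals, and all of its own proposals were rejected. If we remove it from the free nodes at any time and erase its later choices, all other records remain consistent. The probabilities of the other choices do not decrease: a proposal is now drawn from a set that is no larger, and the probability of being idle can only change from $1/2$ to $1$.

If $v\in X$ is late, we repair it by letting it quit in step (i). The preimages of a history differ only in the choices of $v$, whose probabilities sum to at most $1$. Hence we can take $p_v=1/\varepsilon$.

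If $v$ is late and represents an edge of $M$, take the first block in which one endpoint $w$ of the edge is white and the other endpoint $b$ is black. In the first round of this block, let $w$ propose to $b$, and erase the later choices of both. Node $b$ has no other proposal, so the edge is matched. The new choice has probability at least $1/(2\Delta)$.

The preimages differ only in the replaced and erased choices, and they all have the same free nodes in each round. In each of them, $w$ is always idle or proposes to a node that gets matched in that round. In a slow round these choices have total probability at most $3/4$, and the block has at least $\rho-\log\Delta$ slow rounds. Hence we can take $p_v=2\Delta\kappa$.

\emph{Conclusion.} By \eqref{eq:sigma} and the choice of $\Lambda$ and $\kappa$, property (H4) holds. Lemma~\ref{lem:pos} gives $Z\ge0$, so the rule is positive. If $v\in X$, it also gives $Z\le2Z_v$, where $Z_v$ is the weight of producing $(M,X)$ with $v$ quitting in step (i). The sum of $Z_v$ over all outputs with $v\in X$ is exactly $\varepsilon$.
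\end{proof}

Part (a) of Theorem~\ref{thm:mm} is now immediate. In part (b), the probability that $X\ne\emptyset$ is at most $2\varepsilon n=n^{-c}$, and if $X=\emptyset$, then $M$ is maximal in $G$.

\begin{thebibliography}{99}\small\setlength{\itemsep}{0pt}
\bibitem{ab} S. Abramsky and A. Brandenburger. The sheaf-theoretic structure of non-locality and contextuality. \emph{New J. Phys.}, 2011.
\bibitem{akbari} A. Akbari et al. Online locality meets distributed quantum computing. \emph{STOC}, 2025.
\bibitem{aglp} B. Awerbuch, A. V. Goldberg, M. Luby, and S. A. Plotkin. Network decomposition and locality in distributed computation. \emph{FOCS}, 1989.
\bibitem{bbhors} A. Balliu, S. Brandt, J. Hirvonen, D. Olivetti, M. Rabie, and J. Suomela. Lower bounds for maximal matchings and maximal independent sets. \emph{J. ACM}, 2021.
\bibitem{ghz} A. Balliu et al. Distributed quantum advantage for local problems. \emph{STOC}, 2025.
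\bibitem{lp} A. Balliu et al. New limits on distributed quantum advantage: dequantizing linear programs. \emph{DISC}, 2025.
\bibitem{beps} L. Barenboim, M. Elkin, S. Pettie, and J. Schneider. The locality of distributed symmetry breaking. \emph{J. ACM}, 2016.
\bibitem{deimling} K. Deimling. \emph{Nonlinear Functional Analysis}. Springer, 1985.
\bibitem{fischer} M. Fischer. Improved deterministic distributed matching via rounding. \emph{DISC}, 2017.
\bibitem{fls} M. Flin, L. Li, and J. Suomela. Quantum advantage for distributed symmetry breaking. arXiv:2609.26788, 2026.
\bibitem{fhk} P. Fraigniaud, M. Heinrich, and A. Kosowski. Local conflict coloring. \emph{FOCS}, 2016.
\bibitem{gkm} C. Gavoille, A. Kosowski, and M. Markiewicz. What can be observed locally? \emph{DISC}, 2009.
\bibitem{ghk} M. Ghaffari, D. G. Harris, and F. Kuhn. On derandomizing local distributed algorithms. \emph{FOCS}, 2018.
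\bibitem{split} M. Ghaffari, J. Hirvonen, F. Kuhn, Y. Maus, J. Suomela, and J. Uitto. Improved distributed degree splitting and edge coloring. \emph{DISC}, 2017.
\bibitem{gk} M. Ghaffari and F. Kuhn. Deterministic distributed vertex coloring: simpler, faster, and without network decomposition. \emph{FOCS}, 2021.
\bibitem{hkp} M. Ha\'n\'ckowiak, M. Karo\'nski, and A. Panconesi. On the distributed complexity of computing maximal matchings. \emph{SIAM J. Discrete Math.}, 2001.
\bibitem{hsh} M. Herlihy and N. Shavit. The topological structure of asynchronous computability. \emph{J. ACM}, 1999.
\bibitem{hs} J. Hirvonen and J. Suomela. Distributed maximal matching: greedy is optimal. \emph{PODC}, 2012. arXiv:1110.0367.
\bibitem{hl} A. E. Holroyd and T. M. Liggett. Finitely dependent coloring. \emph{Forum Math. Pi}, 2016.
\bibitem{ii} A. Israeli and A. Itai. A fast and simple randomized parallel algorithm for maximal matching. \emph{Inform. Process. Lett.}, 1986.
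\bibitem{ks} K. Kawarabayashi and G. Schwartzman. Adapting local sequential algorithms to the distributed setting. \emph{DISC}, 2018.
\bibitem{kuhn} F. Kuhn. Weak graph colorings: distributed algorithms and applications. \emph{SPAA}, 2009.
\bibitem{kmw} F. Kuhn, T. Moscibroda, and R. Wattenhofer. Local computation: lower and upper bounds. \emph{J. ACM}, 2016.
\bibitem{linial} N. Linial. Locality in distributed graph algorithms. \emph{SIAM J. Comput.}, 1992.
\bibitem{mt} Y. Maus and T. Tonoyan. Local conflict coloring revisited: Linial for lists. \emph{DISC}, 2020.
\bibitem{mtl} R. A. Moser and G. Tardos. A constructive proof of the general Lov\'asz local lemma. \emph{J. ACM}, 2010.
\bibitem{pr} A. Panconesi and R. Rizzi. Some simple distributed algorithms for sparse networks. \emph{Distrib. Comput.}, 2001.
\bibitem{ss} A. D. Scott and A. D. Sokal. The repulsive lattice gas, the independent-set polynomial, and the Lov\'asz local lemma. \emph{J. Stat. Phys.}, 2005.
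\end{thebibliography}

\end{document}
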